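# The Limits of Adaptive Greedy Exploration in Mortal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive greedy (AG) is a standard heuristic for mortal bandits. Tracà, Rudin and Yan (2019) proposed a variant, AG-L, that explores only arms with long remaining life. We determine the regret of both up to constant factors. Suppose that $K$ arms are available at a time, lifespans are about $L$, and click probabilities are uniform on $[0,\theta]$ with $\theta<1$. When calibrated to $\theta$, both algorithms have regret per turn of order
$$K^{-1}+(KL)^{-1/5}+L^{-1/3}.$$
For $K\gtrsim L^{1/4}$, this is also a lower bound for every algorithm that mixes greedy play with uniform exploration of a fixed fraction of the arms. It holds however the algorithm times its exploration and whatever it knows about lifespans. The rate falls as arms are added, so ignoring short-lived arms has a price. In a game with two lifespans, we find the point at which life regulation turns from harmful to helpful.

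## 1 INTRODUCTION

News articles and advertisements expire, so a recommender must keep finding new good ones. Chakrabarti et al. (2008) modeled this as the *mortal bandit* problem. They also proposed adaptive greedy, which plays the empirically best arm and explores at random more often when that arm looks poor. Tracà et al. (2019) confined this exploration to the arms that will live longest. Their regret bound for the resulting AG-L algorithm is a sum over all histories of the game, and it does not give a rate. They explain the benefit by arguing that AG-L faces a game with fewer arms, which should be easier. We ask how small a regret bound for this kind of algorithm can be.

The closest earlier work concerns greedy play without random exploration. Bayati et al. (2020) showed that a large supply of arms gives greedy play free exploration. Their key idea is to look for an arm whose empirical mean never falls below a given level, and we build on it. For $K$ arms and horizon $L$, they obtain near-optimal rates for Bernoulli means that reach up to $1$. For a class of noisier rewards they obtain upper bounds per turn of order $\tilde O(K^{-1/2}+K/L)$, which subsampling turns into $\tilde O(L^{-1/3})$ when arms are plentiful. Jedor et al. (2021) and Zhou et al. (2026) give further analyses of greedy play, the former with experiments on mortal arms.

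The known lower bounds do not answer our question. Those of Chakrabarti et al. (2008) and Wang et al. (2008) are not specific to greedy play, and have order $L^{-1/2}$ for uniform means. The bound of Babaioff et al. (2014) is for worst-case instances and requires that rewards seen while exploiting do not affect later choices. Adaptive greedy uses those rewards both to choose arms and to decide when to explore.

In Section 2 we prove a lower bound for the whole adaptive greedy family, and show that AG and AG-L attain it. To our knowledge these are the first regret rates for either algorithm, and the regime $(KL)^{-1/5}$ is new. The lower bound also shows that the exponent $1/3$ for subsampled greedy cannot be improved. In Section 3 we compare AG with AG-L when long-lived and short-lived arms are mixed. The proofs of the theorems are in the Supplement.

## 2 REGRET OF ADAPTIVE GREEDY ALGORITHMS OVER ARM LIFE

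The game has $n$ turns. Arm $j$ is available in turns $s_j,\dots,l_j$, and the set $M_t$ of available arms always has $K$ elements. This *schedule* is fixed in advance. Let $L$ be the mean lifespan, so that $nK/L$ arms appear in total. The age of arm $j$ at turn $t$ is $a_j(t)=t-s_j+1$.

We call a schedule *regular* if the average of $a_j(t)$ over all $t$ and $j\in M_t$ is at most $2L$. Equal lifespans give a regular schedule. So do independent geometric lifespans, with probability tending to one as $n\to\infty$.

Arm $j$ pays independent Bernoulli rewards with mean $\mu_j=\theta-y_j$. The *gaps* $y_j\in[0,\theta]$ are i.i.d., with a density between two positive multiples of $y^{\beta-1}$ for some $\beta\ge1$. Uniform means correspond to $\beta=1$. Except in Theorem 2.3(a), we assume $\theta<1$, so even the best arms are noisy.

Expectations include the draw of the means. The positive constants $c,C$, and those hidden in $\asymp$, depend only on the law of the means. Constants $c_q,C_q$ may also depend on $q$. All of them may change from line to line.

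If $I_t$ is the arm played at turn $t$, the regret and the *shortfall* are
$$R_n=\sum_{t=1}^n\Big(\max_{j\in M_t}\mu_j-\mu_{I_t}\Big),\qquad G=\frac1n\,\mathbb E\sum_{t=1}^n y_{I_t}.$$
The smallest of $K$ gaps has expectation of order $K^{-1/\beta}$, so
$$G-\mathbb E[R_n]/n\asymp K^{-1/\beta}.\tag{1}$$
Our bounds are stated in terms of
$$\rho(K,L)=K^{-1/\beta}+(KL)^{-1/(2\beta+3)}+L^{-1/(\beta+2)}.$$

### 2.1 A LOWER BOUND FOR THE ADAPTIVE GREEDY FAMILY

Fix *pools* $M_t(\mathcal L)\subseteq M_t$, each with at least $P$ arms. They may depend on the schedule in any way, but not on the rewards. Let $\hat X_j$ be the empirical mean of arm $j$. An algorithm belongs to the *adaptive greedy family* if each of its moves is one of the following.

- **Exploit:** play an available, previously played arm with the highest $\hat X_j$.
- **Explore:** play a uniformly random arm of $M_t(\mathcal L)$.
- **Open:** play any chosen arm that has never been played and has lifespan at most $L^*$.

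The rule that selects the move is arbitrary. It may be randomized, and may use the history, the whole schedule and the law of the means. Opening moves cover initialization phases, greedy and subsampled greedy. For an algorithm without them, take $L^*=0$.

Put $\varphi(z)=\min(z,\sqrt z)$ and
$$\Phi(x)=\frac1n\sum_{t=1}^n\sum_{j\in M_t}\varphi\Big(\frac{x\,a_j(t)}{P}\Big)+\min(K,xL^*).$$

> **Theorem 2.1.** Consider any algorithm in the adaptive greedy family.
>
> (a) On any schedule, if $x\in(0,1]$ satisfies $x^{\beta+1}\Phi(x)\le1$ and $P\ge C\log(2/x)$, then $G\ge cx$.
>
> (b) Let the schedule be regular, with $P\ge qK$, $L^*\le2L$ and $K\ge C_q$. Then $G\ge c_q\,\rho(K,L)$. If also $K\ge C_qL^{\beta/(\beta+3)}$, then
> $$\mathbb E[R_n]\ge c_q\,n\,\rho(K,L).$$

Supplement A has the proof. The idea is easiest to see for $\beta=1$. An algorithm with shortfall $x$ can afford about $xL$ exploration turns per lifespan, or $h=xL/K$ per arm. About $Kx$ arms have gap below $x$.

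One of these arms must overtake the leader, and while it trails it is played only by exploration. Its chance of getting ahead for good within $h$ such pulls is of order $x\varphi(h)$. So we need $Kx\cdot x\varphi(xL/K)\gtrsim1$. This gives $x\gtrsim(KL)^{-1/5}$ when $h\ge1$, and $x\gtrsim L^{-1/3}$ when $h\le1$.

The difficulty is that the algorithm influences the leader. It might time its exploration so that excellent arms meet no strong rival, for instance just after a leader dies. We rule this out by showing that, under *any* algorithm, the first arm to stay above a given level forever is unlikely to be excellent. That arm then blocks the others.

### 2.2 THE EXACT RATE OF AG AND AG-L

Algorithm 1 is AG-L without its one-time initialization phase, and $P=K$ gives AG. Tracà et al. take $b$ to be the largest possible reward, and suggest $P=0.3K$. Chakrabarti et al. treat $1/b$ as a tuning parameter.

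> **Algorithm 1: AG-L with target $b$ and pool size $P$**
>
> For $t=1,\dots,n$:
> 1. Let $M_t(\mathcal L)$ be the $P$ available arms that expire last, with ties broken in a fixed order.
> 2. Let $\hat X^*_t$ be the highest empirical mean among available arms already played, or $0$ if there are none.
> 3. Explore with probability $(1-\hat X_t^*/b)_+$. Otherwise exploit.

> **Theorem 2.2.** Run Algorithm 1 with $b=\theta$ and $P=qK$. On every schedule,
> $$\mathbb E[R_n]/n\le G\le C\rho(P,qL).$$
> On every regular schedule with $K\ge C_q$,
> $$c_q\,n\,\rho(K,L)\le\mathbb E[R_n]\le C_q\,n\,\rho(K,L).$$

The proof is in Supplement B. It shows that exploitation costs at most a constant times as much as exploration, so the algorithm balances the two without being tuned to $K$ or $L$. With a fixed fraction such as 30%, life regulation changes the regret on a regular schedule by at most a constant factor.

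The table gives the regret per turn when $\beta=1$ and all arms are replaced together every $L$ turns. Its last column is the known upper bound, without logarithms, for UCB (Auer et al., 2002) run on $\min(K,\sqrt L)$ arms of each generation (Wang et al., 2008; Bayati et al., 2020).

| Number of arms | AG and AG-L | Best in the family | UCB |
|---|---|---|---|
| $K\lesssim L^{1/4}$ | $1/K$ | not determined here | $K/L$ |
| $L^{1/4}\lesssim K\le L^{2/3}$ | $(KL)^{-1/5}$ | $(KL)^{-1/5}$ | $\min(K/L,L^{-1/2})$ |
| $K\ge L^{2/3}$ | $L^{-1/3}$ | $L^{-1/3}$ | $L^{-1/2}$ |

The uncalibrated choice $b=1$ behaves very differently depending on whether the means reach $1$. This is also proved in Supplement B.

> **Theorem 2.3.** Run Algorithm 1 with $b=1$ and $P=qK$ on any schedule.
>
> (a) If $\theta=1$, then $G\le C\big(P^{-1/\beta}+(qL)^{-1/(\beta+1)}\big)$.
>
> (b) If $\theta<1$ and $P\ge C$, then $\mathbb E[R_n]\ge cn$.

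For means uniform on $[0,1]$ and $K\ge\sqrt L$, part (a) gives AG the order $L^{-1/2}$ of the lower bound of Chakrabarti et al. Simulations with that distribution therefore do not reveal the barrier of Theorem 2.1.

**A thought experiment with more and fewer arms.** Take $\beta=1$ and $L^{1/4}\ll K\ll L^{2/3}$. Keep the amount of exploration fixed, and discard three quarters of the arms. Each remaining arm is explored four times as often, which only doubles its chance of overtaking the leader. There are a quarter as many good arms, so half as many are found.

Under our assumptions, then, the smaller game is the harder one. For the schedule in the table, the family is at its worst near $K=L^{1/4}$, where its best regret per turn is of order $L^{-1/4}$. For much smaller $K$, the usual bound $O((K\log L/L)^{1/3})$ for $\varepsilon$-greedy is lower again (Slivkins, 2019, Chapter 1).

## 3 AN EXAMPLE WITH LONG-LIVED AND SHORT-LIVED ARMS

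Let $\beta=1$ and $b=\theta$. There are $P$ long-lived arms, replaced together every $L_1$ turns, and $K-P$ short-lived arms, replaced together every $L_0$ turns. Assume that $L_0$ divides $L_1$ and $L_1$ divides $n$. AG-L uses pool size $P$, with ties resolved in favor of long-lived arms.

> **Corollary 3.1.** Suppose that $C\le P\le K/2$, $\;L_0^{1/4}\le K\le L_0^{2/3}$, $\;L_1^{1/4}\le P\le L_1^{2/3}$ and $P^2L_1\le K^2L_0$. Then
> $$\frac{\mathbb E[R_n]\text{ of AG-L}}{\mathbb E[R_n]\text{ of AG}}\asymp\Big(\frac{KL_0}{PL_1}\Big)^{1/5}.$$

*Proof.* AG-L never plays a short-lived arm, so it runs AG on the game formed by the long-lived arms. Its regret per turn lies between its regret per turn in that game and its shortfall. By Theorem 2.2, both are of order $(PL_1)^{-1/5}$.

For AG, the mean lifespan is at least $L_0$, so Theorem 2.2 gives $G\le C(KL_0)^{-1/5}$. Its pool has size $K$, so
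$$\Phi(x)\le K\sqrt{xL_0/K}+P\sqrt{xL_1/K}\le2\sqrt{xKL_0}.$$
Theorem 2.1(a) therefore applies with $x=\frac12(KL_0)^{-1/5}\ge1/(2K)$. Inequality (6) in Supplement B turns this bound on $G$ into a matching bound on the regret. ∎

In this range, life regulation helps when the retained arms hold most of the *total* lifespan. It is not enough that each of them lives much longer than the others.

For instance, let $K=m^6$, $P=m^4$ and $L_0=m^{10}$. With $L_1=m^{11}$, the retained arms live $m$ times longer, yet AG-L is worse than AG by a factor of order $m^{1/5}$. With $L_1=m^{13}$, it is better by a factor of the same order.

## 4 CONCLUSIONS

We have found the regret of AG and AG-L up to constants. With sufficiently many arms and a regular schedule, no timing of exploration and no pool containing a fixed fraction of the arms improves the rate. A better rate requires more selective exploration.

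We have not determined the best regret in the family when $K\lesssim L^{\beta/(\beta+3)}$, or the sharp dependence on $q$ as $q\to0$. Our results concern orders of growth, so they are compatible with constant-factor gains from life regulation in experiments.

---

# Supplement

Give each arm $j$ an infinite *tape* $X_{j,1},X_{j,2},\dots$ of rewards, read one entry per pull. We call the algorithm's random inputs its *seeds*. For a level $\ell$, define
$$Y_j(k)=\sum_{i\le k}(X_{j,i}-\ell),\qquad O_j=\#\{k\ge1:Y_j(k)\le0\},\qquad\gamma_j=\sup\{k\ge0:Y_j(k)\le0\}.$$

Let $\mathcal N$ be the number of exploration turns and $\mathcal T$ the number of arms ever played. Whether arm $j$ is ever played, and whether it is opened, are determined by the seeds and the other tapes. These events are therefore independent of $\mu_j$ and of tape $j$. Propositions 1 and 2 are proved in Supplement C.

## A The lower bound for the adaptive greedy family

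We first prove Theorem 2.1(a). Let $\varepsilon\le1/4$ be a small constant, fixed in the fifth step. The constants in the steps below do not depend on it.

By Hoeffding's inequality, the average gap in a given pool is below $\mathbb E[y]/2$ with probability at most $e^{-c_0P}$, for a constant $c_0>0$. Replace $x$ by $\theta x/2$ and take the constant $C$ in the theorem large. We may then assume
$$x\le\theta/2,\qquad x^{\beta+1}\Phi(x)\le1,\qquad e^{-c_0P}\le\varepsilon x.$$
Suppose for a contradiction that $G\le\varepsilon^2x$.

Set $\ell=\theta-x$, and call arm $j$ *good* if $y_j\le\varepsilon x$. Pull number $k+1$ of arm $j$ is *low* if $Y_j(k)\le0$. The arm *escapes* at pull number $\gamma_j+1$, if that pull takes place. Afterwards its empirical mean always exceeds $\ell$.

**First step: Exploration is rare.**

The first pull of an arm has expected gap $\mathbb E[y]$. Given the means and the past, an exploration turn has expected gap equal to the average gap in the pool. Hence
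$$\mathbb E[\mathcal T]\le CnG\le C\varepsilon^2xn,\qquad\mathbb E[\mathcal N]\le CnG+ne^{-c_0P}\le C\varepsilon xn.\tag{2}$$

Call turn $t$ *busy* if, for some $a\ge1$, more than $xa$ of the $a$ turns ending at $t$ are exploration turns. Take the last busy turn, remove such a window ending there, and repeat on the earlier turns. The removed windows are disjoint and cover all busy turns. So at most $\mathcal N/x$ turns are busy, and their expected number is at most $C\varepsilon n$.

**Second step: Good arms are rarely played before they escape.**

A good arm has $\mu_j-\ell\ge3x/4$, so Proposition 1(c) gives $\mathbb E[\gamma_j+1\mid\mu_j]\le C/x^2$. By independence and (2), the expected number of pulls of good arms up to and including their escapes is at most
$$\mathbb E[\mathcal T]\cdot C(\varepsilon x)^\beta\cdot Cx^{-2}\le C\varepsilon n.$$
Here we used $\beta\ge1$.

**Third step: The first arm to escape is rarely good.**

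Fix $t$ and $j\in M_t$. Let $w$ be a binary string of length $k$ whose walk satisfies $Y(k-1)\le0<Y(k)$, and put $z=Y(k)\in(0,1]$. Let $E_w$ be the event that tape $j$ begins with $w$ and $Y_j(i)>0$ for all $i\ge k$. These events partition $\{\gamma_j<\infty\}$.

The string $w$ has $\ell k+z$ ones. With $\psi$ as in Proposition 1(b),
$$\mathbb P(E_w\mid\mu_j=\mu)=\Big(\frac{\mu}{1-\mu}\Big)^{z}\,\big[\mu^\ell(1-\mu)^{1-\ell}\big]^k\,\psi_\mu(z).$$

Compare a good mean $\mu$ with a mean $\mu'$ whose gap is in $[x/4,x/2]$. The first factor is of order $1$ for both, and the last is of order $x$ for both. The bracket is decreasing on $[\ell,1]$, and $\ell<\mu'\le\mu$. Thus $\mathbb P(E_w\mid\mu)\le C\,\mathbb P(E_w\mid\mu')$, uniformly in $w$.

Good means have probability at most $C(\varepsilon x)^\beta$, and the means $\mu'$ have probability at least $cx^\beta$. Bayes' rule gives
$$\mathbb P(j\text{ is good}\mid E_w)\le C\varepsilon.$$

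Let $F_j$ be the event that $j$ escapes by turn $t$ and is the first arm of $M_t$ to do so. Fix the seeds and the other tapes. On $E_w$, the game is then determined until $j$ escapes, or to its end if $j$ never does. So $w$ determines whether $F_j$ occurs, and
$$\mathbb P(F_j,\ j\text{ good})\le C\varepsilon\,\mathbb P(F_j).$$
The events $F_j$ are disjoint. Hence, with probability at least $1-C\varepsilon$, no good arm is the first arm of $M_t$ to escape by turn $t$.

**Fourth step: Good arms rarely escape later.**

Fix $t$ and $j\in M_t$ again. We may generate the exploration draws from independent uniform seeds $U_1,U_2,\dots$, so that the $i$th exploration from turn $s_j$ onward selects $j$ only if $U_i\le1/P$. Let
$$H_j=\#\{i\le xa_j(t):U_i\le1/P\},$$
and let $o_j$ indicate that $j$ is opened. Both variables are independent of $\mu_j$ and tape $j$. If $t$ is not busy, arm $j$ receives at most $H_j+o_j$ pulls by turn $t$ that are not exploitation moves.

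Condition on $\mu_j$, the seeds and the other tapes. Let $\sigma$ be the first turn at which an arm of $M_t\setminus\{j\}$ escapes, with $\sigma=t$ if none does by turn $t$. The number $\tau$ of pulls of $j$ through turn $\sigma$ is a stopping time for tape $j$. Indeed, to decide whether $\tau\le k$, run the game until either turn $\sigma$ ends or entry $k+1$ is requested. Therefore
$$\tau'=\inf\{k\ge\tau:Y_j(k)\le0\}$$
is also a stopping time. On $\{\tau'<\infty\}$, put
$$O'=\#\{k\ge1:Y_j(\tau'+k)\le Y_j(\tau')\}.$$
By the strong Markov property, $O'$ has the law of $O_j$ given $\mu_j$.

Suppose that $j$ escapes during $(\sigma,t]$. Then $\tau'<\infty$, and $j$ receives at least $1+O'$ low pulls in that interval. Throughout the interval, the arm that escaped at $\sigma$ is available and has empirical mean above $\ell$. So none of these low pulls is an exploitation move. If $t$ is not busy, it follows that $O'<H_j+o_j$.

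For a good arm, Proposition 1(a) bounds the conditional probability of this event by $Cx\sqrt{H_j+o_j}$. Since $H_j$ is integer-valued,
$$\mathbb E\sqrt{H_j}\le\varphi(\mathbb E H_j)\le\varphi(xa_j(t)/P).$$
Consequently,
$$\mathbb P(t\text{ not busy},\ j\text{ good},\ j\text{ escapes by }t\text{ but not first})\le C\varepsilon x^{\beta+1}\Big[\varphi\Big(\frac{xa_j(t)}P\Big)+\mathbb E[o_j]\Big].$$

By (2),
$$\frac1n\sum_t\sum_{j\in M_t}\mathbb E[o_j]\le\min\Big(K,\frac{L^*\,\mathbb E[\mathcal T]}{n}\Big)\le C\min(K,xL^*).$$
So these probabilities, summed over $t$ and $j\in M_t$, total at most $C\varepsilon n\,x^{\beta+1}\Phi(x)\le C\varepsilon n$.

**Fifth step: The contradiction.**

Suppose that a good arm is played at turn $t$. Either this pull was counted in the second step, or a good arm of $M_t$ has already escaped. In the latter case $t$ is busy, or one of the events of the third and fourth steps occurs.

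The expected number of turns spent on good arms is therefore at most $C\varepsilon n$. Fix $\varepsilon$ so that this is at most $n/2$. Then $G\ge\varepsilon x/2>\varepsilon^2x$, a contradiction. This proves (a).

**Sixth step: Regular schedules.**

The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\min(1,z)\le\varphi(z)$. Under the assumptions of (b), Jensen's inequality gives $\Phi(x)\le(4/q)K\varphi(xL/K)$. Thus
$$x^{\beta+1}\Phi(x)\le\frac4q\min\big(x^{\beta+2}L,\ x^{\beta+3/2}\sqrt{KL}\big).$$
The right side is at most $1$ for
$$x=\frac q4\max\big(L^{-1/(\beta+2)},\,(KL)^{-1/(2\beta+3)}\big).$$

If $x\ge K^{-1/\beta}$, then $P\ge C\log(2/x)$ for $K\ge C_q$, and (a) gives $G\ge cx$. In all cases (1) gives $G\ge cK^{-1/\beta}$. Together these yield $G\ge c_q\rho(K,L)$.

Finally, if $K\ge C_qL^{\beta/(\beta+3)}$ with $C_q$ large, the difference in (1) is at most half of this lower bound. This proves (b). ∎

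## B The regret of AG and AG-L

We prove Theorem 2.2 in five steps, and Theorem 2.3 in a sixth. Assume $qL\ge1$, since otherwise the upper bounds are trivial. Put $D_t=(\theta-\hat X_t^*)_+$. With $b=\theta$, the algorithm explores with probability $D_t/\theta$, so
$$\mathbb E\sum_tD_t=\theta\,\mathbb E[\mathcal N].$$

**First step: The shortfall is controlled by the amount of exploration.**

Let $d_{j,k}=\big(\theta-\frac1k\sum_{i\le k}X_{j,i}\big)_+$. Given the seeds and the other tapes, the total number $T_j$ of pulls of arm $j$ is a bounded stopping time for tape $j$. It is either identically zero or always positive. Proposition 2 gives
$$nG=\sum_j\mathbb E[y_jT_j]\le C\,\mathbb E[\mathcal T]+C\,\mathbb E\sum_j\sum_{1\le k<T_j}d_{j,k}.$$

If pull $k+1$ of arm $j$ is an exploitation move at turn $t$, then $d_{j,k}=D_t$. If it is an exploration move, we use $d_{j,k}\le1$. Since $\mathcal T\le\mathcal N$,
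$$nG\le C\,\mathbb E[\mathcal N].\tag{3}$$

**Second step: Blocks in which half of the pool persists.**

Let $\lambda=\lceil qL\rceil$. Working from left to right, cut the game into maximal blocks with at most $\lambda$ turns and at most $P/2$ births after the block's first turn.

At most $n/\lambda$ blocks end because of their length. There are $nK/L$ births in total, so at most $2n/(qL)$ blocks end because of births. As $L\le n$, there are at most $4n/(qL)$ blocks.

In a given block, let $B$ be the $\lceil P/2\rceil$ arms ranked highest by expiry at its first turn. At most $\lfloor P/2\rfloor$ arms are replaced within the block. Arms die in order of expiry, so no member of $B$ is replaced. At most $\lfloor P/2\rfloor$ newcomers can outrank a member of $B$. Hence $B$ stays in the pool throughout the block.

**Third step: Exploration within one block.**

Let $x=\rho(P,qL)$ and $u=vx$, where $v\ge1$ and $u\le\theta/2$. Use the level $\ell=\theta-u$. Call an exploration turn in the block *deep* if $D_t\ge u$. At such a turn, every available arm has $Y_j\le0$ at its current number of pulls.

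The arms drawn at successive deep turns may be generated from an i.i.d. sequence, independent of the tapes, that selects each $j\in B$ with probability $1/P$. Let $N=\lceil u\lambda\rceil$, and let $H_j$ count the selections of $j$ among the first $N$ terms.

Suppose that there are more than $N$ deep turns. For $j\in B$, consider the $H_j$ turns that selected it, together with deep turn number $N+1$. They exhibit $H_j+1$ distinct values $k\ge0$ with $Y_j(k)\le0$. So $O_j\ge H_j$ for every $j\in B$, whatever happened before the block.

Restricting to gaps at most $u/2$ and applying Proposition 1(a),
$$g(h):=\mathbb P(O_j<h)\ge cu^\beta\min(1,u\sqrt h).$$
The probability of more than $N$ deep turns is at most $\mathbb E\prod_{j\in B}(1-g(H_j))$.

This product is nonincreasing in the number of draws. A Poisson variable with mean $N/2$ is at most $N$ with probability at least $1/2$. At the cost of a factor $2$, we may therefore take the $H_j$ to be independent Poisson variables with mean $N/(2P)$.

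A Poisson variable $H$ with mean $m$ satisfies
$$\mathbb E\min(1,u\sqrt H)\ge c\min(1,u\varphi(m)).$$
To see this, use $\mathbb P(H\ge1)\ge m/2$ when $m\le1$, and $\mathbb P(H\ge m/2)\ge c$ when $m\ge1$. It follows that
$$\mathbb P(\text{more than }N\text{ deep turns})\le2\exp\Big(-c\min\big(Pu^\beta,\ u^{\beta+3/2}\sqrt{P\lambda},\ u^{\beta+2}\lambda\big)\Big)\le2e^{-cv}.\tag{4}$$
The last inequality holds because each of the three terms is at least $v$, by the definition of $x$.

**Fourth step: Summing over blocks.**

The number of other exploration turns in the block is stochastically dominated by a binomial variable with parameters $\lambda$ and $u/\theta$. Since $x\lambda\ge1$, Chernoff's bound shows that it exceeds $2u\lambda/\theta$ with probability at most $e^{-cv}$.

So the block contains more than $Cvx\lambda$ exploration turns with probability at most $3e^{-cv}$. For $C\ge2/\theta$ this also holds when $vx>\theta/2$, because the block has at most $\lambda$ turns.

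Integrating over $v$ gives at most $Cx\lambda$ expected exploration turns per block. Thus $\mathbb E[\mathcal N]\le Cnx$, and (3) yields $G\le C\rho(P,qL)\le C_q\rho(K,L)$.

**Fifth step: The matching lower bound on regret.**

Except with probability $2e^{-cP}$, a given pool has average gap at least $\frac23\mathbb E[y]$ and contains an arm with gap at most $\frac13\mathbb E[y]$. Exploring such a pool has expected regret at least $\frac13\mathbb E[y]$. For any target $b$, therefore,
$$\mathbb E[R_n]\ge c\,\mathbb E[\mathcal N]-Cne^{-cP}.\tag{5}$$
For $b=\theta$, combining this with (3) gives
$$\mathbb E[R_n]/n\ge cG-Ce^{-cP}.\tag{6}$$

On a regular schedule, Theorem 2.1(b) gives $G\ge c_q\rho(K,L)\ge c_qK^{-1/\beta}$. For $K\ge C_q$, the exponential term in (6) is at most half of the first term. This proves Theorem 2.2. ∎

**Sixth step: The target $b=1$.**

Suppose that $\theta=1$. Proposition 2 covers this case, so (3) holds. For an arm with gap $y\le u/2$, the empirical failure rates form a nonnegative reverse martingale with mean $y$. By the maximal inequality, they ever reach $u$ with probability at most $1/2$. Hence $g(h)\ge cu^\beta$ for all $h\ge1$.

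The minimum in (4) is then replaced by $\min(Pu^\beta,u^{\beta+1}\lambda)$. The third and fourth steps, with $x=P^{-1/\beta}+(qL)^{-1/(\beta+1)}$, prove Theorem 2.3(a).

Suppose now that $\theta<1$, and put $\theta'=(1+\theta)/2$. A turn with $\hat X_t^*\le\theta'$ explores with probability at least $1-\theta'$. The expected number of such turns is thus at most $C\,\mathbb E[\mathcal N]$.

By Hoeffding's inequality, each tape has at most $C$ prefixes with average above $\theta'$, in expectation. So the expected number of exploitation turns with $\hat X_t^*>\theta'$ is at most $C\,\mathbb E[\mathcal T]\le C\,\mathbb E[\mathcal N]$. All remaining turns are exploration turns. Hence $n\le C\,\mathbb E[\mathcal N]$, and (5) proves Theorem 2.3(b). ∎

## C Useful results

We use the identity of Sparre Andersen and Spitzer (Spitzer, 1956; Feller, 1971, Sections XII.7–8). Let $Y$ be a random walk started at $0$, with i.i.d. steps of positive mean, and put $\alpha_k=\mathbb P(Y(k)\le0)$. Then $O=\#\{k\ge1:Y(k)\le0\}$ satisfies
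$$\mathbb E[s^O]=\exp\Big(\sum_{k\ge1}(s^k-1)\frac{\alpha_k}{k}\Big),\qquad0\le s\le1.\tag{7}$$

> **Proposition 1.** Let $\theta/2\le\ell<\mu\le\theta<1$ and $\delta=\mu-\ell$. For a tape with mean $\mu$:
>
> (a) $\mathbb P(O<h)\asymp\min(1,\delta\sqrt h)$ for all integers $h\ge0$.
>
> (b) $\psi_\mu(z):=\mathbb P(z+Y(k)>0\text{ for all }k\ge0)\asymp\delta$, uniformly in $z\in(0,1]$.
>
> (c) $\mathbb E[\gamma+1]\le C/\delta^2$.

*Proof.* (a) The case $h=0$ is trivial, so let $h\ge1$. By (7), $O$ has the law of $\sum_kk\Pi_k$, where the $\Pi_k$ are independent Poisson variables with means $\alpha_k/k$. Put
$$\pi_h=\mathbb P(\Pi_k=0\text{ for all }k\ge h)=\exp\Big(-\sum_{k\ge h}\frac{\alpha_k}k\Big).$$
The sum $\sum_{k\le h/2}k\Pi_k$ has mean at most $h/2$. Markov's inequality and independence give
$$\tfrac12\,\pi_{\lfloor h/2\rfloor+1}\le\mathbb P(O<h)\le\pi_h.$$

The Berry–Esseen theorem gives $|\alpha_k-\frac12|\le C(k^{-1/2}+\delta\sqrt k)$, and Hoeffding's inequality gives $\alpha_k\le e^{-2k\delta^2}$. Use the first bound for $k\le\delta^{-2}$ and the second for larger $k$. Then
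$$\sum_{k\ge h}\frac{\alpha_k}k=\Big(\log\frac1{\delta\sqrt h}\Big)_++O(1),$$
so $\pi_h\asymp\min(1,\delta\sqrt h)$.

(b) Clearly $\psi_\mu(z)\ge\mathbb P(O=0)$. Put $r=\lceil1/(1-\theta)\rceil$. If the first $r$ rewards equal $1$, then $Y(r)\ge1$, so $\mathbb P(O=0)\ge\mu^r\psi_\mu(z)$. Now apply (a) with $h=1$.

(c) By Hoeffding's lemma, $\exp(-4\delta Y(k)+2\delta^2k)$ is a supermartingale. The maximal inequality gives $\mathbb P(\gamma\ge k)\le e^{-2\delta^2k}$. Sum over $k$. ∎

The next result bounds the true loss on an arm by its observed deficits, under any stopping rule. For $\beta=1$, concentration alone would lose a logarithm, so we use a change of measure.

> **Proposition 2.** Let $\theta\le1$. Draw a gap $y$ from the law of Section 2, and then a tape with mean $\theta-y$. Put $Z_k=\theta k-\sum_{i\le k}X_i$ and $d_k=(Z_k)_+/k$. Every bounded stopping time $T\ge1$ of the tape satisfies
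> $$\mathbb E[yT]\le C+C\,\mathbb E\sum_{1\le k<T}d_k.$$

*Proof.* For any $\kappa\in(0,1/2]$,
$$\mathbb E[yT]\le1+\frac1\kappa\,\mathbb E\sum_{1\le k<T}d_k+A,\qquad A=\sum_{k\ge1}\mathbb E\big[y\,\mathbb 1\{T>k,\ Z_k<\kappa yk\}\big].$$

If $\theta=1$, Chernoff's bound gives $A\le\mathbb E\sum_kye^{-yk/8}\le8$. If $\beta>1$, Hoeffding's inequality gives $A\le\mathbb E\sum_kye^{-ky^2/2}\le\mathbb E[2/y]\le C$. It remains to treat $\beta=1$ with $\theta<1$.

Let $\mathbb P_0$ be the law of a tape with mean $\theta$. The likelihood ratio of mean $\mu=\theta-y$ to mean $\theta$, on the first $k$ entries, is
$$\Lambda_k=\exp\big(\eta Z_k-k\,\mathrm{kl}(\theta,\mu)\big),\qquad\eta=\log\frac{\theta(1-\mu)}{\mu(1-\theta)},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. For $y\le\theta/2$ we have $0\le\eta\le Cy$ and $2y^2\le\mathrm{kl}(\theta,\mu)\le Cy^2$. Choose the constant $\kappa$ so that $\kappa\eta\le y$ in this range. Then $\Lambda_k\le e^{-ky^2}$ on $\{Z_k<\kappa yk\}$.

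Gaps above $\theta/2$ contribute at most $C$ to $A$, by Hoeffding's inequality. Since $\int_0^\infty ye^{-ky^2}dy=1/(2k)$,
$$A\le C+C\sum_{k\ge1}\frac{\mathbb P_0(T>k)}k\le C+C\,\mathbb E_0[J],\qquad J=\#\{r\ge0:2^r<T\}.\tag{8}$$

In the other direction, $\Lambda_k\ge c$ when $Z_k\ge0$ and $y\le\theta/(2\sqrt k)$. Such gaps have probability at least $c/\sqrt k$. Also $d_k\ge1/\sqrt k$ when $Z_k\ge\sqrt k$. Therefore
$$\mathbb E\sum_{1\le k<T}d_k\ge c\,\mathbb E_0\sum_{1\le k<T}\frac{\mathbb 1\{Z_k\ge\sqrt k\}}k.\tag{9}$$

We now compare (8) with (9). Put $W_r=2^{-r/2}Z_{2^r}$, and let $\mathcal F_r$ be generated by the first $2^r$ entries. Then $|W_0|\le1$ and
$$\mathbb E_0[W_{r+1}^2\mid\mathcal F_r]\le W_r^2/2+1/8.$$
The event $\{T>2^r\}$ lies in $\mathcal F_r$ and contains $\{T>2^{r+1}\}$. So the finite quantity $Q=\mathbb E_0\sum_r\mathbb 1\{T>2^r\}W_r^2$ satisfies
$$Q\le\mathbb E_0[J]+Q/2+\mathbb E_0[J]/8,$$
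which gives $Q\le\frac94\mathbb E_0[J]$. The expected number of indices $r$ with $T>2^r$ and $|W_r|\le3$ is therefore at least $\frac34\mathbb E_0[J]$.

Let
$$V_r=\sum_{2^r\le k<2^{r+1}}\frac{\mathbb 1\{Z_k\ge\sqrt k\}}k\in[0,1].$$
By the central limit theorem, there is a constant $r_0$ such that $\mathbb P_0(Z_k-Z_{2^r}\ge5\cdot2^{r/2})\ge c$ whenever $r\ge r_0$ and $\frac32\cdot 2^r\le k<2^{r+1}$. Hence $\mathbb E_0[V_r\mid\mathcal F_r]\ge c$ when $r\ge r_0$ and $|W_r|\le3$.

Among the dyadic intervals that start before $T$, only the last can extend to $T$ or beyond. Thus
$$\mathbb E_0\sum_{1\le k<T}\frac{\mathbb 1\{Z_k\ge\sqrt k\}}k\ \ge\ \mathbb E_0\sum_r\mathbb 1\{T>2^r\}V_r-1\ \ge\ c\,\mathbb E_0[J]-C.$$
Together with (8) and (9), this gives $A\le C+C\,\mathbb E\sum_{1\le k<T}d_k$. ∎

## D Notation summary

- $n$, $K$, $L$: number of turns, number of available arms, mean lifespan.
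- $M_t$, $M_t(\mathcal L)$: available arms and exploration pool at turn $t$.
- $P$, $q$: pool size and pool fraction (lower bounds on them in Theorem 2.1).
- $a_j(t)$, $L^*$: age of arm $j$, and longest lifespan of an arm that may be opened.
- $\theta$, $y_j$, $\beta$: largest possible mean, gap $\theta-\mu_j$, exponent of the gap law.
- $R_n$, $G$: cumulative regret and expected shortfall per turn.
- $\mathcal N$, $\mathcal T$: number of exploration turns and number of arms ever played.
- $Y_j$, $O_j$, $\gamma_j$: reward walk relative to level $\ell$, its number of nonpositive values after time $0$, and its last nonpositive time.
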